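\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Detection of Biasing Attacks via Decentralized $H_\infty$ Synthesis: A Short Gramian Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ugrinovskii's theorem on the detection of biasing attacks on time-varying distributed observers. The theorem assumes linear matrix inequalities for the network and a bounded, uniformly positive definite Riccati solution at each node. It concludes that the detector errors are exponentially stable, and that the detectors track the attacks in the $L_2$ sense when the disturbances and the attack model mismatch have finite energy. We observe that the decoupled Riccati equations, placed along a diagonal, form a Lyapunov equation for the coupled network. Integrating it once gives a Gramian bound, from which both conclusions follow. The proof needs no $H_\infty$ filtering theory, storage function or completion of squares.
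\end{abstract}

\section{Introduction}

A network of observers depends on the estimates that its nodes exchange. An intruder who takes over one node and adds a bias to its dynamics can corrupt the nodes downstream as well. Deghat, Ugrinovskii, Shames and Langbort~\cite{DUSL} showed that a second network of filters, designed from coupled linear matrix inequalities (LMIs), can expose such a node. Ugrinovskii~\cite{U17} decentralized the design, using a technique of Zamani and Ugrinovskii~\cite{ZU}. After an LMI involving only the communication network has been solved, each node obtains its detector from its own Riccati equation. The main theorem of~\cite{U17} states that if the Riccati solutions are bounded and uniformly positive definite, then the interconnected detectors have stable errors and track all admissible attacks.

This paper gives a simpler proof of that theorem. No proof is printed in~\cite{U17}, and the underlying result in~\cite{ZU} is also stated without one. The method is recorded after Lemma~2 of~\cite{U18}: one completes squares to show that a sum of quadratic forms, built on the inverses of the Riccati solutions, is a Lyapunov function. This involves differentiating the inverses, expanding the derivative of each form along the coupled trajectories, absorbing the disturbances into squares, and collecting the cross terms over the graph. A general version of the result, for uniformly bounded coefficients, is Lemma~2 of~\cite{U19}. Our comparison is with the method as described in~\cite{U18}; we have not examined the proof in~\cite{U19}.

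We replace the calculation along trajectories by the subtraction of two matrix equations. It shows that the block-diagonal matrix of Riccati solutions satisfies the Lyapunov equation of the whole error system, with a remainder that is positive by the LMIs. Hence this matrix dominates an exponentially weighted Gramian. The Gramian has two terms: one gives stability, and the other gives tracking by the Cauchy--Schwarz inequality. The argument explains the form of the LMIs, bounds the errors at every instant, and uses no uniform bound on the coefficients of the plant or the sensors.

The tools are classical. Reading the Riccati equation of a single filter or regulator as a closed-loop Lyapunov equation is a standard device~\cite{Wonham}, as is bounding a state by a Gramian or an ellipsoid~\cite{Brockett,Schweppe}. Block-diagonal covariance bounds play a related role in discrete-time distributed Kalman filtering~\cite{FC}. Our contribution is the proof through the network identity~(\ref{key}). The detectors and the theorem belong to~\cite{U17}.

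Section~\ref{sec:model} recalls the observers and the attack model, and Section~\ref{sec:problem} describes the detectors and their errors. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:end} concludes.

\emph{Notation}: A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ is the norm of $L_2=L_2[0,\infty)$. Symmetric matrices are ordered as quadratic forms. We write $\col$ for vertical stacking and $\diag$ for a block-diagonal matrix. In a block array belonging to node $i$, an entry indexed by $ij$ stands for the list of these entries over all neighbours $j$, in a fixed order.

\section{Distributed observers under biasing attacks}\label{sec:model}

The setting is that of~\cite{U17}. A plant with state $x\in\mathbb{R}^n$ is measured at $N$ nodes,
\begin{align*}
\dot x&=A(t)x+B(t)w,\qquad x(0)=x_0,\\
y_i&=C_i(t)x+D_i(t)v_i,\qquad i=1,\dots,N,
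\end{align*}
where $D_i(t)D_i(t)'>0$. Node $i$ has a set of neighbours $\mathbf N_i$, with $i\notin\mathbf N_i$. From each $j\in\mathbf N_i$ it receives $c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}$, where $W_{ij}$, $H_{ij}$ are constant. The disturbances $w$, $v_i$, $v_{ij}$ belong to $L_2$. In terms of the innovations
\[
\zeta_i=y_i-C_i\hat x_i,\qquad \zeta_{ij}=c_{ij}-W_{ij}\hat x_i,
\]
the observer at node $i$ is
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+\sum_{j\in\mathbf N_i}K_{ij}\zeta_{ij}+F_if_i,
\end{equation}
with $\hat x_i(0)=\xi_i$. The gains $L_i(t)$, $K_{ij}(t)$ and the constant matrix $F_i$ are given, and $f_i$ is the unknown attack input.

So that the differential equations make sense, all time-varying coefficients, including $(D_iD_i')^{-1}$, are understood to be measurable and bounded on bounded intervals. This is automatic for continuous coefficients. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

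The attack is described by a time-invariant model
\begin{equation}\label{model}
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\quad
\epsilon_i(0)=0,\quad \nu_i=\Upsilon_i\epsilon_i-f_i .
\end{equation}
We call $f_i$ \emph{admissible} if the mismatch $\nu_i$ is in $L_2$. If $f_i=0$, then $\epsilon_i=0$ and $\nu_i=0$. In~\cite{U17} the model is selected beforehand so that the biasing attacks under study are admissible, and no other property of the attacks enters the theorem.

For completeness we recall this selection; cf.~\cite[Lemma~1]{U19}. The triple $(\Omega_i,\Gamma_i,\Upsilon_i)$ realizes $-G_i(s)/s$, where $G_i$ is proper and the loop~(\ref{model}) is stable. Then $\nu_i(s)=-sT_i(s)f_i(s)$, where $T_i=(sI+G_i)^{-1}$ is stable and strictly proper. A biasing attack is a sum $f_{i1}+f_{i2}$ in which $sf_{i1}(s)$ is bounded, in the $H_\infty$ sense, and $f_{i2}\in L_2$. It is admissible because $T_i\in H_2$ and $sT_i\in H_\infty$.

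\section{Problem Formulation}\label{sec:problem}

The detector of~\cite{U17} estimates $e_i=x-\hat x_i$ and $\epsilon_i$. With the residual
\[
r_i=\col\big(\zeta_i-C_i\hat e_i,\ \zeta_{ij}-W_{ij}(\hat e_i-\hat e_j)\big),
\]
it reads
\begin{equation}\label{det}
\begin{aligned}
\dot{\hat e}_i&=(A-L_iC_i)\hat e_i-\sum_{j\in\mathbf N_i}K_{ij}W_{ij}(\hat e_i-\hat e_j)\\
&\qquad-F_i\Upsilon_i\hat\epsilon_i+[\bar L_i\ \ \bar K_{ij}]\,r_i,\\
\dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+[\check L_i\ \ \check K_{ij}]\,r_i,\\
\varphi_i&=\Upsilon_i\hat\epsilon_i,\qquad \hat e_i(0)=0,\quad\hat\epsilon_i(0)=0 .
\end{aligned}
\end{equation}
Its errors are $z_i=e_i-\hat e_i$ and $\delta_i=\epsilon_i-\hat\epsilon_i$. Put $\lambda_i=\col(z_i,\delta_i)$ and $\mathbf J_i=[I\ \ 0]$, so that $z_i=\mathbf J_i\lambda_i$, and define
\begin{gather*}
\mathbf A_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\qquad
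\mathbf B_i=\begin{bmatrix}B&F_i\\0&\Gamma_i\end{bmatrix},\\
\mathbf C_i=\col(C_i,W_{ij})\,\mathbf J_i,\qquad
\mathbf H_i=\diag[D_i,H_{ij}],\\
\mathbf L_i=\begin{bmatrix}L_i+\bar L_i&K_{ij}+\bar K_{ij}\\ \check L_i&\check K_{ij}\end{bmatrix}.
\end{gather*}
Choosing $\mathbf L_i$ is the same as choosing the gains in~(\ref{det}).

By (\ref{obs}) and (\ref{model}),
\[
\dot e_i=Ae_i+Bw-L_i\zeta_i-\sum_{j\in\mathbf N_i}K_{ij}\zeta_{ij}-F_i(\Upsilon_i\epsilon_i-\nu_i),
\]
where $\zeta_i=C_ie_i+D_iv_i$ and $\zeta_{ij}=W_{ij}(e_i-e_j)+H_{ij}v_{ij}$. Subtracting (\ref{det}) from this equation and from~(\ref{model}) gives the error system
\begin{equation}\label{err}
\begin{aligned}
\dot\lambda_i&=\mathbf A_i\lambda_i+\mathbf B_i\col(w,\nu_i)-\mathbf L_ir_i,\\
r_i&=\mathbf C_i\lambda_i+\mathbf H_i\col(v_i,v_{ij})-\col(0,W_{ij}z_j).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{track}
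\varphi_i-f_i=\nu_i-\Upsilon_i\delta_i .
\end{equation}
The problem is to make (\ref{err}) exponentially stable and the signals (\ref{track}) square integrable.

\begin{remark}
The error equations displayed in~\cite{U17} contain two misprints. The sign of $W_{ij}z_j$ is reversed, and the term $-\check L_iD_iv_i$ is missing from $\dot\delta_i$. We work with the actual errors~(\ref{err}) of the detector. The sign in (\ref{err}) agrees with the later papers \cite[eq.~(22)]{U18} and \cite[eq.~(20)]{U19}.
\end{remark}

\section{Analysis of the attack detectors}\label{sec:main}

The design parameters are a constant $\gamma>0$ and symmetric positive definite matrices $Z_{ij}$ $(j\in\mathbf N_i)$, $\mathbf R_i=\diag[R_i,\check R_i]$ and $\mathbf X_i=\diag[X_i,\check X_i]$. The last two are partitioned like $\lambda_i$. Let $U_{ij}=H_{ij}H_{ij}'+Z_{ij}$ and
\begin{align}
\mathbf E_i&=\mathbf H_i\mathbf H_i'+\diag[0,Z_{ij}]=\diag[D_iD_i',U_{ij}],\label{E}\\
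\Delta_i&=\sum_{j\in\mathbf N_i}W_{ij}'U_{ij}^{-1}Z_{ij}U_{ij}^{-1}W_{ij}.\nonumber
\end{align}
The block matrix $\Phi=[\Phi_{ij}]$ has $\Phi_{ii}=\Delta_i$, $\Phi_{ij}=-W_{ij}'U_{ij}^{-1}W_{ij}$ for $j\in\mathbf N_i$, and zero blocks elsewhere. Finally, $R=\diag[R_1,\dots,R_N]$ and $\Delta=\diag[\Delta_1,\dots,\Delta_N]$.

\begin{theorem}[Ugrinovskii~\cite{U17}]\label{T1}
In the setting of Section~\ref{sec:model}, assume that
\begin{itemize}
\item[(i)] $R+\gamma^2(\Phi+\Phi'-\Delta)>I$, and $\check R_i>I$ for all $i$;
\item[(ii)] for every $i$, the equation
\begin{equation}\label{ric}
\begin{aligned}
\dot{\mathbf Y}_i&=\mathbf A_i\mathbf Y_i+\mathbf Y_i\mathbf A_i'+\mathbf B_i\mathbf B_i'\\
&\quad-\mathbf Y_i(\mathbf C_i'\mathbf E_i^{-1}\mathbf C_i-\gamma^{-2}\mathbf R_i)\mathbf Y_i,
\end{aligned}
\end{equation}
with $\mathbf Y_i(0)=\mathbf X_i^{-1}$, has a symmetric solution on $[0,\infty)$ such that $\alpha_1I<\mathbf Y_i(t)<\alpha_2I$ for some constants $\alpha_1,\alpha_2>0$.
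\end{itemize}
Let $\mathbf L_i=\mathbf Y_i\mathbf C_i'\mathbf E_i^{-1}$. Then the error system (\ref{err}), without disturbances and attacks, is exponentially stable. For all $L_2$ disturbances and all admissible attacks,
\[
\int_0^\infty\|\varphi_i-f_i\|^2dt<\infty,\qquad i=1,\dots,N.
\]
\end{theorem}

\medskip
\emph{Proof:} A bold matrix without an index is the block-diagonal matrix of its indexed versions; for example, $\mathbf Y=\diag[\mathbf Y_1,\dots,\mathbf Y_N]$. Put $S=\mathbf C'\mathbf E^{-1}\mathbf C$. Let $\tilde\Phi=\mathbf J'\Phi\mathbf J$ and $\tilde\Delta=\mathbf J'\Delta\mathbf J$ be $\Phi$ and $\Delta$ padded with zeros in the $\delta$ coordinates. Condition (i) says exactly that
\[
M:=\mathbf R+\gamma^2(\tilde\Phi+\tilde\Phi'-\tilde\Delta)>I .
\]

\emph{Step 1: the Lyapunov equation of the network.}
The block column of $\mathbf L_i$ belonging to neighbour $j$ is $\mathbf Y_i\mathbf J_i'W_{ij}'U_{ij}^{-1}$. Therefore
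\begin{align*}
\mathbf L_i\col(0,W_{ij}z_j)&=-\mathbf Y_i\mathbf J_i'\textstyle\sum_{j\ne i}\Phi_{ij}z_j,\\
\mathbf L_i\diag[0,Z_{ij}]\mathbf L_i'&=\mathbf Y_i\mathbf J_i'\Delta_i\mathbf J_i\mathbf Y_i .
\end{align*}
Let $\lambda$ stack the $\lambda_i$, and let $u\in L_2$ stack all the $\col(w,\nu_i)$ followed by all the $\col(v_i,v_{ij})$. By the first formula, (\ref{err}) is $\dot\lambda=\mathcal A\lambda+\mathcal Bu$ with
\[
\mathcal A=\mathbf A-\mathbf Y(S+\tilde\Phi-\tilde\Delta),\qquad
\mathcal B=[\mathbf B\ \ -\!\mathbf L\mathbf H].
\]
The second formula, with (\ref{E}) and $\mathbf L\mathbf E\mathbf L'=\mathbf YS\mathbf Y$, gives $\mathcal B\mathcal B'=\mathbf B\mathbf B'+\mathbf Y(S-\tilde\Delta)\mathbf Y$. Hence
\begin{align*}
\mathcal A\mathbf Y+\mathbf Y\mathcal A'+\mathcal B\mathcal B'
&=\mathbf A\mathbf Y+\mathbf Y\mathbf A'+\mathbf B\mathbf B'\\
&\quad-\mathbf Y(S+\tilde\Phi+\tilde\Phi'-\tilde\Delta)\mathbf Y .
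\end{align*}
Subtracting this from the stacked equations (\ref{ric}) leaves
\begin{equation}\label{key}
\dot{\mathbf Y}-\mathcal A\mathbf Y-\mathbf Y\mathcal A'-\mathcal B\mathcal B'=\gamma^{-2}\,\mathbf YM\mathbf Y .
\end{equation}

\emph{Step 2: integration.}
Let $\sigma=\alpha_1/(2\gamma^2)$. The right side of (\ref{key}) is at least $\gamma^{-2}\mathbf Y^2\ge2\sigma\mathbf Y$. Let $\Psi_{t,\tau}$ be the transition matrix of $\mathcal A+\sigma I$. Since $\partial_\tau\Psi_{t,\tau}=-\Psi_{t,\tau}(\mathcal A(\tau)+\sigma I)$, we obtain
\[
\partial_\tau\big(\Psi_{t,\tau}\mathbf Y(\tau)\Psi_{t,\tau}'\big)\ge\Psi_{t,\tau}\mathcal B(\tau)\mathcal B(\tau)'\Psi_{t,\tau}' .
\]
Thus, for $0\le s\le t$,
\begin{equation}\label{gram}
\Psi_{t,s}\mathbf Y(s)\Psi_{t,s}'+\int_s^t\Psi_{t,\tau}\mathcal B\mathcal B'\Psi_{t,\tau}'\,d\tau\le\mathbf Y(t).
\end{equation}
On the other hand, variation of constants gives
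\begin{equation}\label{voc}
\lambda(t)=\Psi_{t,s}e^{-\sigma(t-s)}\lambda(s)+\int_s^t\Psi_{t,\tau}\mathcal B\,e^{-\sigma(t-\tau)}u\,d\tau .
\end{equation}

Dropping the integral in (\ref{gram}) shows that $\alpha_1\Psi_{t,s}\Psi_{t,s}'\le\alpha_2I$. So when $u=0$,
\[
\|\lambda(t)\|\le\sqrt{\alpha_2/\alpha_1}\;e^{-\sigma(t-s)}\|\lambda(s)\|,
\]
which is exponential stability.

For general $u$, take $s=0$ and any vector $c$. By (\ref{voc}), $c'\lambda(t)$ is the inner product of the two pairs
\begin{gather*}
\big(\mathbf X^{-1/2}\Psi_{t,0}'c,\ \ \mathcal B(\tau)'\Psi_{t,\tau}'c\big),\\
\big(e^{-\sigma t}\mathbf X^{1/2}\lambda(0),\ \ e^{-\sigma(t-\tau)}u(\tau)\big),
\end{gather*}
each consisting of a vector and a function in $L_2[0,t]$. By (\ref{gram}), the squared norm of the first is at most $c'\mathbf Y(t)c$. That of the second is
\[
\rho(t)=e^{-2\sigma t}\lambda(0)'\mathbf X\lambda(0)+\int_0^te^{-2\sigma(t-\tau)}\|u(\tau)\|^2d\tau .
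\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{env}
|c'\lambda(t)|^2\le\rho(t)\,c'\mathbf Y(t)c ,
\end{equation}
and so $\|\lambda(t)\|^2\le\alpha_2\rho(t)$. Since
\[
\int_0^\infty\rho\,dt=\frac{\lambda(0)'\mathbf X\lambda(0)+\|u\|_2^2}{2\sigma}<\infty,
\]
every $\delta_i$ is in $L_2$. By (\ref{track}), so is every $\varphi_i-f_i$. \hfill$\Box$

\medskip
\begin{remark}
Taking $c$ in (\ref{env}) supported at node $i$ gives $\lambda_i(t)\lambda_i(t)'\le\rho(t)\mathbf Y_i(t)$. Thus the error at each node lies in the ellipsoid defined by its own Riccati solution, scaled by one factor common to the network. For $u\in L_2$, dominated convergence gives $\rho(t)\to0$. Hence $\lambda(t)\to0$, and $\varphi_i(t)\to0$ at every node with $f_i=0$, even while other nodes are under admissible attack. Decay of the errors is stated in~\cite{U19} for uniformly bounded coefficients.
\end{remark}

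\begin{remark}
Theorem~\ref{T1} asserts no value of the $L_2$ gain from $u$ to $\lambda$, and the proof above bounds it by $\gamma\sqrt{\alpha_2/\alpha_1}$. The sharper level $\gamma$, of the kind stated in~\cite{U18,U19}, also follows from (\ref{key}). Take the Lyapunov function $V=\lambda'\mathbf Y^{-1}\lambda$ of~\cite{U18} and put $p=\mathbf Y^{-1}\lambda$. Then
\[
\dot V=2p'\dot\lambda-p'\dot{\mathbf Y}p=\|u\|^2-\|u-\mathcal B'p\|^2-\gamma^{-2}\lambda'M\lambda ,
\]
so $\int_0^\infty\lambda'M\lambda\,dt\le\gamma^2\big(\lambda(0)'\mathbf X\lambda(0)+\|u\|_2^2\big)$. In this sense the earlier method is dual to ours, and (\ref{key}) reduces its calculation to one line as well.
\end{remark}

\section{Conclusion}\label{sec:end}

We have proved the main theorem of~\cite{U17} from one matrix identity, variation of constants and the Cauchy--Schwarz inequality. The identity says that the local Riccati solutions jointly solve a Lyapunov equation for the interconnected errors, and that the network LMIs are a lower bound on the weight in its remainder. Under the hypotheses of the theorem, the resulting Gramian bound gives exponential stability, $L_2$ tracking of admissible attacks and a pointwise bound on the detector errors.

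\end{document}
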